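# Sharp Bounds On Longitudinal Path-Specific Effects Without Cross-World Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Effects along causal pathways are usually identified by assuming independence between counterfactuals from conflicting interventions. No experiment can enforce this assumption. Without it, explicit bounds are available for one or two mediators, but they are sums of Fréchet inequalities and need not be sharp. In this paper, we give sharp bounds for any number of discrete treatments, mediators and exposure-induced confounders, under the single-world model of a complete graph. We show that a counterfactual distribution is attainable exactly when it satisfies explicit capacity constraints. For edge interventions, the bounds follow from one backwards recursion, and a second recursion finds the path-specific policy with the best guaranteed value. For natural effects with time-varying confounders, the bounds solve a network flow problem. As follow-up grows, bounds on time-averaged outcomes of a Markov process converge to a limit described by two entropy inequalities. In simple examples, existing bounds are vacuous while the sharp ones are informative.

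## 1 INTRODUCTION

Treatments for chronic disease act over long periods and through several mechanisms. An antiretroviral drug, for instance, affects viral load chemically, and also through the patient's adherence. Adherence and health then influence each other from visit to visit. To separate the two mechanisms, one asks what would happen if health responded to one drug while adherence responded to another.

Such questions involve counterfactuals from two worlds, and the usual identifying formulas assume that these are independent (Pearl, 2001; Shpitser and Tchetgen Tchetgen, 2016). This can fail even when there is no unmeasured confounding within any one world (Robins and Richardson, 2010; Andrews and Didelez, 2021). It is therefore important to know what follows from the single-world assumptions of Robins (1986) alone.

Robins and Richardson (2010) gave bounds for one binary mediator. Tchetgen Tchetgen and Phiri (2014) allowed an exposure-induced confounder, and Miles et al. (2017) allowed polytomous variables. Breum et al. (2025) gave valid bounds for two sequential mediators, and pointed out that bounds of this kind are not guaranteed to be sharp. Nabi and Benkeser (2026) describe the same state of affairs. To our knowledge, the sharp bounds have not been characterized for two sequential mediators, or for any longer study.

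We solve this problem for discrete variables and any number of stages. Our starting point is an idea of Nabi, Kanki and Shpitser (2018). They treat the responses to a path-specific policy as one sequential process whose steps come from different worlds, and run backwards induction on its histories. They assume cross-world independence, which fixes the law of the process. We show that when this assumption is dropped, exactly one restriction remains for each history: an upper limit on its probability. Backwards induction then still works, with capped sums in place of conditional expectations.

Section 2 fixes notation, and Section 3 reviews existing bounds. Section 4 states our results. Section 5 compares them with earlier bounds in examples, and Section 6 concludes. The Appendix contains background on flows in trees, followed by all proofs.

## 2 NOTATIONS AND PRELIMINARIES

Let $V_1,\dots,V_n$ be variables with finite state spaces, listed in the order of a complete directed acyclic graph (DAG). Their observed distribution $p$ is assumed positive. We write $\bar v_j=(v_1,\dots,v_j)$.

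An *index* is a sequence $u=\bar v_{j-1}$ with $1\le j\le n$. Its *atomic counterfactual* $X_u=V_j(u)$ is the value of $V_j$ had all earlier variables been set to $u$. We write $p_u=p(V_j=\cdot\mid u)$. The observed variables and all other counterfactuals are obtained from the $X_u$ by recursive substitution. Prefixes of a sequence include the empty sequence and the sequence itself.

The *single-world model*, also called the FFRCISTG model, requires that for every $\bar v_n$,

$$V_1,\ V_2(v_1),\ \dots,\ V_n(\bar v_{n-1})\quad\text{are mutually independent.}\tag{1}$$

Given (1), the observed distribution equals $p$ if and only if $X_u\sim p_u$ for every $u$. Let $\mathcal M(p)$ be the set of laws of $(X_u)$ with these two properties. The distribution of a counterfactual is *attainable* if some member of $\mathcal M(p)$ induces it. Bounds are *sharp* if they are the minimum and maximum over $\mathcal M(p)$.

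### Edge Interventions And Path-Specific Policies

Designate some variables as treatments, and let $Z_1,\dots,Z_N$ be the others, in order. A *history* is a sequence $h=\bar z_j$ with $0\le j\le N$, and a *trajectory* is a history of length $N$. For a measure $\mu$ on trajectories, $\mu(h)$ is the mass of those extending $h$.

For each $j$, let $g_j(\bar z_{j-1})$ be a vector of values for all treatments preceding $Z_j$. These are the values passed along the edges into $Z_j$. The responses are defined recursively by

$$\tilde Z_j=Z_j\big(g_j(\tilde Z_1,\dots,\tilde Z_{j-1}),\ \tilde Z_1,\dots,\tilde Z_{j-1}\big).$$

Constant $g_j$ give edge interventions on the treatments (Shpitser and Tchetgen Tchetgen, 2016). General $g_j$ cover path-specific policies (Shpitser and Sherman, 2018). Under cross-world independence, the law of $\tilde Z=(\tilde Z_1,\dots,\tilde Z_N)$ is the *edge g-formula*

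$$\tilde p(\bar z_j)=\prod_{i\le j}p\big(z_i\mid g_i(\bar z_{i-1}),\bar z_{i-1}\big).\tag{2}$$

Our main example is the *longitudinal model*

$$W_0,\ A_1,M_1,W_1,\ \dots,\ A_K,M_K,W_K,$$

with treatments $A_i$, mediators $M_i$ and health states $W_i$. A deterministic policy $f$ chooses $a_i$ as a function of $(w_0,m_1,w_1,\dots,m_{i-1},w_{i-1})$. The variable $W_i$ receives the chosen values $\bar a_i$, while $M_i$ receives fixed reference values $\bar a'_i$.

## 3 BOUNDS WITH ONE OR TWO MEDIATORS

### Approaches Based On Fréchet Inequalities

For a binary outcome, write $\theta=\Pr\{Y(a,M(a'))=1\}$, $q_m=\Pr\{M(a')=m\}$ and $b_m=\Pr\{Y(a,m)=1\}$. Bounding each joint probability by its marginals gives

$$\sum_m\max\{0,q_m+b_m-1\}\le\theta\le\sum_m\min\{q_m,b_m\}.\tag{3}$$

This is the bound of Robins and Richardson (2010). With an exposure-induced confounder, Tchetgen Tchetgen and Phiri (2014) compute $b_m$ by the g-formula. Miles et al. (2017) apply the same argument to each level of a polytomous outcome. Breum et al. (2025) apply it to each joint value of two mediators.

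### Approaches Based On Optimization

Sharp bounds can in principle be computed by optimizing over the joint law of all atomic counterfactuals, as in Balke and Pearl (1994). The number of unknowns is doubly exponential in $n$. For the binary longitudinal model with three stages it is $2^{1023}$.

Other sharp bounds concern different models. Sjölander (2009) and Gabriel et al. (2023) allow arbitrary confounding of mediators and outcome, and Rossetto and Antonucci (2026) assume only a causal order. Miles et al. (2017, Theorem 2) and Levis and Bonvini (2026) bound natural path-specific effects with one exposure-induced confounder, but keep cross-world independence. In longitudinal studies, Ou, He and Nabi (2026) address violations of cross-world independence through sensitivity parameters.

## 4 SHARP BOUNDS WITH ANY NUMBER OF STAGES

### The Attainable Distributions

A *transcript* $\tau$ assigns values to the $X_u$ for $u$ in some set $D(\tau)$. A *query* is a set of transcripts such that every joint value of $(X_u)$ extends exactly one of them. This defines a random transcript $T$.

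An index is *active* if it lies in $D(\tau)$ for some $\tau$ in the query. For active $u$, let $C(u)$ be the set of its active prefixes. The query is *closed* if $u\in D(\tau)$ implies $C(u)\subseteq D(\tau)$.

**Theorem 1.** *For a closed query, a distribution $\mu$ of $T$ is attainable if and only if, for every active $u$ and every assignment $x$ to $C(u)$,*

$$\mu\{\tau:\ u\in D(\tau),\ \tau\text{ agrees with }x\text{ on }C(u)\}\ \le\ \prod_{w\in C(u)}p_w(x_w).\tag{4}$$

Necessity is immediate from (1). For sufficiency, we first draw the counterfactuals that the query reads. We then choose the unread ones so as to restore every independence in (1). The construction resembles the sequential sampling of correlated strategies in extensive-form games (von Stengel and Forges, 2008).

Theorem 1 covers any finite collection of nested counterfactuals. Recursive substitution reads atomic counterfactuals one at a time, each index being determined by the values already read. Suppose it reads at most $k$ of them. Whenever it reads $X_u$, let it also read $X_w$ for every prefix $w$ of $u$. The possible records then form a closed query with at most $d^{kn}$ transcripts, where $d$ is the size of the largest state space. Sharp bounds on any path-specific effect, including a contrast of two unidentified means, thus solve a linear program of singly exponential size.

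For edge interventions and policies, the constraints are much simpler. Along a given history, and for $i\le j$, write $i\sim j$ if $g_i(\bar z_{i-1})$ is a prefix of $g_j(\bar z_{j-1})$. This says that the two variables receive the same values of all treatments preceding $Z_i$. Define the *capacity* of a history by $c(\varnothing)=1$ and

$$c(\bar z_j)=\prod_{i\le j,\ i\sim j}p\big(z_i\mid g_i(\bar z_{i-1}),\bar z_{i-1}\big).\tag{5}$$

This is the edge g-formula (2), with the factors from worlds conflicting with that of $Z_j$ deleted.

**Theorem 2.** *A distribution $\mu$ of $\tilde Z$ is attainable if and only if $\mu(h)\le c(h)$ for every history $h$.*

In the longitudinal model, suppose the policy first departs from the reference at stage $k$. A history ending in a mediator then loses its factors for $W_k,W_{k+1},\dots$. A history ending in a health state loses its factors for $M_k,M_{k+1},\dots$.

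### Bounds Via Backwards Induction

For a set $B$ of trajectories, define

$$F_B(z)=c(z)\,\mathbb I(z\in B),\qquad F_B(h)=\min\Big\{c(h),\ \sum_vF_B(hv)\Big\}.\tag{6}$$

The first formula applies to trajectories. The second applies to shorter histories, with $v$ ranging over values of the next variable. Let the outcome be a real function $y$ of the trajectory, with distinct values $y_0<\dots<y_R$.

**Theorem 3.** *The attainable values of $\mathbb E[y(\tilde Z)]$ form the closed interval with endpoints*

$$\theta^-=y_R-\sum_{r=1}^R(y_r-y_{r-1})F_{\{y<y_r\}}(\varnothing),\qquad
\theta^+=y_0+\sum_{r=1}^R(y_r-y_{r-1})F_{\{y\ge y_r\}}(\varnothing).$$

For one mediator, a binary outcome and no exposure-induced confounder, this reduces to (3). The bounds of Robins and Richardson are therefore sharp. Section 5 shows that the three extensions reviewed above are not. In the binary model with three stages, each pass of (6) visits 255 histories.

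### Policies With The Best Guaranteed Value

In the longitudinal model, let $\theta^-(f)$ be the sharp lower bound for policy $f$. We wish to maximize it. Theorem 3 involves one recursion for each outcome level, and these may favor different actions. We combine them by carrying a threshold as an extra state, a device used for risk-averse control by Bäuerle and Ott (2011).

Let $\ell=y_R-y$ be the loss, and let $\Lambda$ be its set of values, which contains $0$. An *augmented history* $\eta$ is a history together with the actions chosen along it. By (5), its capacity $c(\eta)$ depends on the policy only through these actions. For $t\in\Lambda$, set $J(\eta,t)=c(\eta)\max\{\ell-t,0\}$ if $\eta$ is complete. Otherwise set

$$J(\eta,t)=\min_{a}\ \min_{s\in\Lambda,\ s\ge t}\Big\{(s-t)\,c(\eta)+\sum_vJ(\eta av,s)\Big\}.\tag{7}$$

Here $a$ ranges over treatment values if a treatment comes next, and is omitted otherwise.

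**Theorem 4.** *We have $\max_f\theta^-(f)=y_R-J(\varnothing,0)$. The following policy attains the maximum. Start with $t=0$. At each history, take a minimizer $(a,s)$ in (7), assign $a$ if a treatment is due, and continue with $t=s$.*

### Natural Effects With Exposure-Induced Confounders

Natural direct and indirect effects use a different counterfactual, in which the mediators keep the values they would take if *everything* followed the reference treatment. Fix $\bar a_K$ and $\bar a'_K$ with $a_1\ne a'_1$. Let $(M_i^*,W_i^*)$ be the responses to $\bar a'_K$. Put $W_0^\dagger=W_0$ and

$$W_i^\dagger=W_i(\bar a_i,\bar M_i^*,\bar W_{i-1}^\dagger).$$

Thus $W_K^\dagger=W_K(\bar a_K,\bar M_K(\bar a'_K))$. The intermediate health states are recanting witnesses, so this quantity is in general not identified even with cross-world independence (Avin et al., 2005; VanderWeele and Tchetgen Tchetgen, 2017).

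Let $q$ be the law of $(W_0,\bar M_K^*)$, which the ordinary g-formula identifies. For $0\le i\le K$, put

$$c^\circ(w_0,m_1,w_1,\dots,m_i,w_i)=p(w_0)\prod_{k=1}^ip(w_k\mid\bar a_k,\bar m_k,\bar w_{k-1}).$$

Set $c^\circ(\varnothing)=1$, and $c^\circ=\infty$ on histories ending in a mediator. Let $F^\circ$ denote (6) computed with $c^\circ$.

**Theorem 5.** *A distribution $\mu$ of $(W_0,M_1^*,W_1^\dagger,\dots,M_K^*,W_K^\dagger)$ is attainable if and only if its $(w_0,\bar m_K)$ marginal is $q$ and $\mu(h)\le c^\circ(h)$ for all $h$. Sharp bounds on any mean are therefore values of minimum cost flow problems. For a set $B$ of trajectories,*

$$\max_\mu\mu(B)=\min_E\big\{1-q(E)+F^\circ_{B\cap E}(\varnothing)\big\},\tag{8}$$

*where $E$ ranges over sets of values of $(w_0,\bar m_K)$, also viewed as sets of trajectories.*

The other mean in a natural direct or indirect effect is identified, so sharp bounds on these effects follow by subtraction. For variables $A,L,M,Y$, with one confounder $L$ and a binary outcome, (8) gives

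$$\max\Pr\{Y(a,M(a'))=1\}=\min_E\Big\{1-q(E)+\sum_lp(l\mid a)\min\Big(1,\sum_{m\in E}p(Y=1\mid a,l,m)\Big)\Big\}.\tag{9}$$

Removing the truncation at $1$ turns (9) into the upper bound in (3).

### Long Follow-Up

We return to path-specific policies and let $K$ grow. Suppose $S_i=(M_i,W_i)$ takes values in a fixed finite set, with at least two values for each coordinate. Let the baseline $S_0=W_0$ take values in the same set. Suppose the policy always departs from the reference at stage 1, and that the stage $i$ factors in (2) are

$$\alpha(m_i\mid s_{i-1})\quad\text{and}\quad\beta(w_i\mid s_{i-1},m_i)$$

for fixed positive kernels $\alpha,\beta$. This Markov property concerns observed conditional distributions only. The causal DAG remains complete. The outcome is the time average $K^{-1}\sum_{i=1}^K\varphi(\tilde S_i)$ of a fixed function $\varphi$, with sharp bounds $\theta_K^\pm$.

For a law $\rho$ of a pair $(S,S')$, with $S'=(M,W)$, let $H_\rho$ denote entropy and put

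$$D_M(\rho)=\mathbb E_\rho\log\frac{\rho(M\mid S)}{\alpha(M\mid S)},\qquad
D_W(\rho)=\mathbb E_\rho\log\frac{\rho(W\mid S,M)}{\beta(W\mid S,M)}.$$

Let $\Gamma$ be the set of $\rho$ under which $S$ and $S'$ have the same law and

$$D_M(\rho)\le H_\rho(W\mid S,M),\qquad D_W(\rho)\le H_\rho(M\mid S).\tag{10}$$

**Theorem 6.** *The set $\Gamma$ is nonempty, compact and convex, and*

$$\lim_{K\to\infty}\theta_K^-=\min_{\rho\in\Gamma}\mathbb E_\rho\varphi(S'),\qquad
\lim_{K\to\infty}\theta_K^+=\max_{\rho\in\Gamma}\mathbb E_\rho\varphi(S').$$

In words, each of the two processes can depart from its edge g-formula kernel, in relative entropy per stage, by at most the entropy that the other process generates.

### Hidden Causes Of The Health States

The model of Nabi, Kanki and Shpitser (2018) also allows the health states to share a hidden cause. This does not widen the bounds.

**Theorem 7.** *Add to the longitudinal model a discrete hidden variable $U$ with no parents and with children $W_0,\dots,W_K$. Assume the single-world model for the enlarged DAG. Then the conclusions of Theorems 2–6 for the longitudinal model are unchanged.*

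## 5 EXAMPLES

### Comparison With Existing Bounds

In the following examples the treatment is binary, and each intermediate variable is a fair coin given its past.

*(a) Three outcome levels.* Let $Y$ be uniform on $\{0,1,2\}$ given $(A,M)$. For $Y(1,M(0))$, recursion (6) gives $F_{\{y\ge1\}}(\varnothing)=1$ and $F_{\{y\ge2\}}(\varnothing)=2/3$. The upper bound is $5/3$, and by symmetry the lower bound is $1/3$.

*(b) Two sequential mediators.* For $Y(1,L(1),M(0,L(1)))$, the largest attainable probability of an outcome value $y$ is

$$\sum_l\min\Big\{p(l\mid A=1),\ \sum_m\min\big\{p(m\mid A=0,l),\ p(l\mid A=1)\,p(y\mid A=1,l,m)\big\}\Big\}.$$

If $Y$ is binary with $p(Y=1\mid A=1,l,m)=0.9$, this equals $1$ for $y=1$ and $0.2$ for $y=0$.

*(c) An exposure-induced confounder.* Let $Y$ be binary with $p(Y=1\mid A=1,l,m)=0.1+0.8l$. The minimum in (9) occurs at $E=\{0,1\}$ and equals $0.6$. By symmetry, the lower bound is $0.4$.

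| Example | Counterfactual | Earlier method | Earlier bounds | Sharp bounds |
|---|---|---|---|---|
| (a) | $Y(1,M(0))$ | Miles et al. (2017), Theorem 1 | $[0,2]$ | $[1/3,\ 5/3]$ |
| (b) | $Y(1,L(1),M(0,L(1)))$ | Fréchet bounds of Breum et al. (2025) | $[0,1]$ | $[0.8,\ 1]$ |
| (c) | $Y(1,L(1),M(0,L(0)))$ | Tchetgen Tchetgen and Phiri (2014) | $[0,1]$ | $[0.4,\ 0.6]$ |

*Table 1: Bounds on counterfactual means. Earlier bounds are truncated to the range of the outcome.*

### Several Stages

It is not valid to apply the single-stage bounds separately at each stage. In the setting of Theorem 6, let $\alpha$ and $\beta$ be fair coins, and let $\varphi(m,w)=mw$. The edge g-formula gives $1/4$ for every $K$, and $\theta_1^+=1/2$. Yet Theorem 3 gives $\theta_2^+=5/8$.

To see how this value arises, take a static policy and independent fair bits $\xi,\zeta$. Suppressing $w_0$, set

$$M_1(a_1')=\xi,\quad W_1(a_1,m_1)=\zeta,\quad M_2(\bar a'_2,m_1,w_1)=\mathbb I(w_1=\zeta),\quad W_2(\bar a_2,\bar m_2,w_1)=\mathbb I(m_1=\xi).$$

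Draw all other atomic counterfactuals independently. Then (1) holds, but $\tilde M_2=\tilde W_2=1$ with certainty.

In this example (10) reads $H_\rho(S'\mid S)\ge\log2$. For a given $x=\rho\{S'=(1,1)\}$, this entropy is largest when $S'$ is independent of $S$ and its other three values are equally likely. The bounds therefore converge to $[0,x^*]$, where $x^*\approx0.811$ solves

$$-x\log x-(1-x)\log(1-x)+(1-x)\log3=\log2.$$

The same constant is the value of online matching pennies in Gossner, Hernández and Neyman (2003, 2006), whose information constraint is a precursor of (10).

## 6 CONCLUSIONS

We characterized the distributions of nested counterfactuals that are compatible with the single-world model of a complete DAG. This gave sharp bounds on longitudinal path-specific and natural effects, an exact recursion for the policy with the best guaranteed value, and the limit of the bounds under long follow-up.

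Our results assume finite state spaces and a positive observed distribution. If edges are deleted, and the deletions are read as exclusion restrictions for every individual, the bounds remain valid but may no longer be sharp. That case, and statistical inference for the bounds, are left to future work.

## References

- R. M. Andrews and V. Didelez (2021). Insights into the cross-world independence assumption of causal mediation analysis. *Epidemiology* 32.
- C. Avin, I. Shpitser and J. Pearl (2005). Identifiability of path-specific effects. *IJCAI*.
- A. Balke and J. Pearl (1994). Counterfactual probabilities: computational methods, bounds and applications. *UAI*.
- N. Bäuerle and J. Ott (2011). Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.* 74.
- M. S. Breum, V. Didelez, E. E. Gabriel and M. C. Sachs (2025). Bounds for causal mediation effects. arXiv:2512.11549.
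- J. Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- L. R. Ford and D. R. Fulkerson (1956). Maximal flow through a network. *Canad. J. Math.* 8.
- E. E. Gabriel, M. C. Sachs and A. Sjölander (2023). Sharp nonparametric bounds for decomposition effects with two binary mediators. *J. Amer. Statist. Assoc.* 118.
- O. Gossner, P. Hernández and A. Neyman (2003). Online matching pennies. Center for the Study of Rationality, Discussion Paper 316.
- O. Gossner, P. Hernández and A. Neyman (2006). Optimal use of communication resources. *Econometrica* 74.
- A. W. Levis and M. Bonvini (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.
- C. Miles, P. Kanki, S. Meloni and E. Tchetgen Tchetgen (2017). On partial identification of the natural indirect effect. *J. Causal Inference* 5. Theorem numbers follow arXiv:1509.01652.
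- R. Nabi and D. Benkeser (2026). Formulating cross-world mediation estimands through single-world mixtures. arXiv:2609.27075.
- R. Nabi, P. Kanki and I. Shpitser (2018). Estimation of personalized effects associated with causal pathways. *UAI*.
- X. Ou, X. He and R. Nabi (2026). Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators. arXiv:2610.34349.
- J. Pearl (2001). Direct and indirect effects. *UAI*.
- J. M. Robins (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.
- J. M. Robins and T. S. Richardson (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*.
- E. Rossetto and A. Antonucci (2026). Partial identification under causal orders by linear programming. arXiv:2608.24427.
- I. Shpitser and E. Sherman (2018). Identification of personalized effects associated with causal pathways. *UAI*.
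- I. Shpitser and E. Tchetgen Tchetgen (2016). Causal inference with a graphical hierarchy of interventions. *Ann. Statist.* 44.
- X. Shu and A. Li (2026). Unified sharp bounds on probabilities of causation. arXiv:2610.27398.
- A. Sjölander (2009). Bounds on natural direct effects in the presence of confounded intermediate variables. *Stat. Med.* 28.
- E. Tchetgen Tchetgen and K. Phiri (2014). Bounds for pure direct effect. *Epidemiology* 25.
- T. J. VanderWeele and E. Tchetgen Tchetgen (2017). Mediation analysis with time varying exposures and mediators. *J. R. Stat. Soc. B* 79.
- B. von Stengel and F. Forges (2008). Extensive-form correlated equilibrium: definition and computational complexity. *Math. Oper. Res.* 33.

## Appendix

### A: Flows In Trees

We use the theorem of Ford and Fulkerson (1956): in a finite network, the largest value of a flow equals the smallest total capacity of a set of edges meeting every path from source to sink. Shu and Li (2026) use flows and cuts to prove sharpness of bounds on probabilities of causation.

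We also need the following standard facts, which amount to the greedy algorithm of Edmonds (1970) on a tree. Let $c$ be any nonnegative capacities on histories, finite on trajectories, with $c(\varnothing)=1$. Call a nonnegative measure $\nu$ on trajectories *feasible* if $\nu(h)\le c(h)$ for all $h$.

**Lemma 1.** *Let $B$ be a set of trajectories.*

*(i) Every feasible $\nu$ satisfies $\nu(B)\le F_B(\varnothing)$.*

*(ii) If every member of $B$ has a prefix in a set $\mathcal C$ of histories, then $F_B(\varnothing)\le\sum_{h\in\mathcal C}c(h)$.*

*(iii) If $\nu$ is feasible and supported on $B$, then some feasible $\nu'\ge\nu$ supported on $B$ has mass $F_B(\varnothing)$.*

*Proof.* (i) By backwards induction, the members of $B$ extending $h$ have mass at most $F_B(h)$.

(ii) Suppose $h$ has no proper prefix in $\mathcal C$. We claim that $F_B(h)$ is at most the total capacity of the members of $\mathcal C$ extending $h$. If $h\in\mathcal C$, use $F_B(h)\le c(h)$. If $h\notin\mathcal C$ is a trajectory, then $h\notin B$ and $F_B(h)=0$. Otherwise, sum the claim over the children of $h$. Now take $h=\varnothing$.

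(iii) By compactness, choose a feasible $\nu'\ge\nu$ supported on $B$ with the largest mass. Every $z\in B$ has a prefix $h$ with $\nu'(h)=c(h)$, since otherwise $\nu'(z)$ could be increased. Let $\mathcal C$ consist of the shortest such prefix of each $z\in B$. No member of $\mathcal C$ extends another, so $\nu'$ has mass $\sum_{h\in\mathcal C}c(h)$. Parts (i) and (ii) finish the proof. $\square$

### B: Proofs

**Proof of Theorem 1.** The event on the left of (4) implies that $X_w=x_w$ for all $w\in C(u)$. These indices are prefixes of one sequence. By (1), the probability of the latter event is the right side of (4). This proves necessity.

For sufficiency, draw $T\sim\mu$. We construct $X_u$ for the active indices in order of increasing length, maintaining two properties:

1. $X_u=T(u)$ whenever $u\in D(T)$.
2. $(X_w)_{w\in C(u)}$ has the product law $\prod_{w\in C(u)}p_w$.

Let $u$ be the next index, and put $X^-=(X_w)_{w\in C(u)\setminus\{u\}}$. The set $C(u)\setminus\{u\}$ is either empty or equal to $C(u')$, where $u'$ is the longest active proper prefix of $u$. By property 2, $X^-$ has the product law, which we denote by $\pi$.

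Let $G$ be the event $\{u\in D(T)\}$. By closedness and property 1, $X^-$ agrees with $T$ on $G$. Hence $\Pr\{G,\ X^-=x,\ T(u)=v\}$ is the left side of (4) for the assignment $(x,v)$. It follows that

$$r(x,v):=\pi(x)p_u(v)-\Pr\{G,\ X^-=x,\ T(u)=v\}\ \ge0,$$

and that

$$\sum_vr(x,v)=\pi(x)-\Pr\{G,\ X^-=x\}=\Pr\{G^c,\ X^-=x\}.$$

On $G$, set $X_u=T(u)$. On each event $G^c\cap\{X^-=x\}$ of positive probability, draw $X_u$ with probabilities proportional to $r(x,\cdot)$, using fresh randomness. Then $\Pr\{X^-=x,\ X_u=v\}=\pi(x)p_u(v)$. Both properties hold for $u$, and the joint law of the variables already constructed is unchanged.

Finally, draw each inactive $X_u$ from $p_u$, independently of everything else. For any $\bar v_n$, its active prefixes form either the empty set or a set $C(u)$. Property 2 therefore gives (1), with the correct marginals. By property 1, $(X_u)$ extends $T$, so $T$ is its transcript. $\square$

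**Proof of Theorem 2.** Let $u_j(\bar z_{j-1})$ be the index for $Z_j$ whose treatment coordinates are $g_j(\bar z_{j-1})$ and whose other coordinates are $\bar z_{j-1}$. For a trajectory $z$, let $\tau_z$ assign $z_j$ to $u_j(\bar z_{j-1})$ for every $j$. These transcripts form a query, and $T=\tau_z$ exactly when $\tilde Z=z$.

Consider a prefix $w$ of $u=u_j(\bar z_{j-1})$. If $w$ is an index for a treatment, it is inactive. Otherwise it is an index for some $Z_i$ with $i\le j$, and its non-treatment coordinates are $\bar z_{i-1}$. It is then active exactly when it equals $u_i(\bar z_{i-1})$, that is, when $i\sim j$. Thus

$$C(u)=\{u_i(\bar z_{i-1}):\ i\le j,\ i\sim j\}.$$

The transcripts whose domain contains $u$ are those of the trajectories extending $\bar z_{j-1}$. Their domains all contain $C(u)$, so the query is closed. They all assign $z_i$ to $u_i(\bar z_{i-1})$ for $i<j$. The only instances of (4) at $u$ whose left side can be nonzero are therefore the inequalities $\mu(\bar z_j)\le c(\bar z_j)$, one for each $z_j$. Theorem 1 gives the result. $\square$

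**Proof of Theorem 3.** Put $B_r=\{y\ge y_r\}$, so that

$$y=y_0+\sum_{r=1}^R(y_r-y_{r-1})\,\mathbb I(B_r).$$

Theorem 2 and Lemma 1(i) show that $\theta^+$ is an upper bound.

To attain it, start from the zero measure and apply Lemma 1(iii) successively to $B_R\subseteq\dots\subseteq B_0$. This gives feasible measures $\nu_R\le\dots\le\nu_0$ with $\nu_r(B_r)=F_{B_r}(\varnothing)$. The distribution $\tilde p$ is feasible, because (5) omits factors of (2) that are at most one. As $B_0$ contains all trajectories, Lemma 1(i) and $c(\varnothing)=1$ give $F_{B_0}(\varnothing)=1$.

Hence $\nu_0$ is a probability distribution, and it is attainable by Theorem 2. It satisfies $\nu_0(B_r)\ge F_{B_r}(\varnothing)$ for every $r$, so it attains $\theta^+$. Applying the argument to $-y$ gives $\theta^-$. The set in Theorem 2 is convex, so all intermediate values occur. $\square$

**Proof of Theorem 4.** Fix $f$. Let $F^f$ be its recursion (6), and let $\eta^f(h)$ be the augmented history it produces from $h$. For $t\in\Lambda$, define

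$$I^f(h,t)=\int_t^\infty F^f_{\{\ell>x\}}(h)\,dx.$$

Theorem 3 says that $\theta^-(f)=y_R-I^f(\varnothing,0)$. For a trajectory $h$, we have $I^f(h,t)=J(\eta^f(h),t)$.

For a shorter history, put $\psi(x)=\sum_vF^f_{\{\ell>x\}}(hv)$ and $\kappa=c(\eta^f(h))$. The function $\psi$ is nonincreasing and right-continuous, jumps only at points of $\Lambda$, and vanishes from $\max\Lambda$ on. For every $s\ge t$,

$$I^f(h,t)=\int_t^\infty\min\{\kappa,\psi(x)\}\,dx\ \le\ (s-t)\kappa+\int_s^\infty\psi(x)\,dx.$$

Equality holds at the least $s\in\Lambda$ with $s\ge t$ and $\psi(s)\le\kappa$. Therefore

$$I^f(h,t)=\min_{s\in\Lambda,\ s\ge t}\Big\{(s-t)\,c(\eta^f(h))+\sum_vI^f(hv,s)\Big\}.\tag{11}$$

Comparing (11) with (7), backwards induction gives $I^f(h,t)\ge J(\eta^f(h),t)$ for all $f,h,t$.

Now let $f^*$ be the policy in the theorem, with ties broken by a fixed rule. The threshold $t_h$ with which it reaches $h$ is a function of $h$, so $f^*$ is a policy of the required form. Let $s_h$ be the threshold it selects at $h$, so that $t_{hv}=s_h$. Taking $s=s_h$ in (11), backwards induction gives $I^{f^*}(h,t_h)\le J(\eta^{f^*}(h),t_h)$. At $h=\varnothing$, the two inequalities prove the theorem. $\square$

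**Proof of Theorem 5.** Consider the query that reads $W_0$ and all of the $M_i^*$, $W_i^*$ and $W_i^\dagger$. Apart from the empty index, its active indices form two families:

- all indices for an $M_i$ or $W_i$ with treatment coordinates $\bar a'_i$;
- all indices for a $W_i$ with treatment coordinates $\bar a_i$.

Since $a_1\ne a_1'$, no member of one family is a prefix of a member of the other. Whenever an index is read, so are the empty index and its prefixes in the same family. The query is thus closed.

For the empty index and the first family, (4) bounds the probability of each initial segment of $(W_0,M_1^*,W_1^*,\dots,M_K^*,W_K^*)$ by its g-formula under $\bar a_K'$. Both sides sum to one, so these inequalities say exactly that this vector has the g-formula law. For the second family, (4) says that $\mu(h)\le c^\circ(h)$ for histories ending in $w_i$ with $i\ge1$. This proves necessity.

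Conversely, take $\mu$ as in the theorem. Adjoin $W_1^*,\dots,W_K^*$, drawn from their g-formula conditional law given $(W_0,\bar M_K^*)$. Since $\mu$ has marginal $q$, the resulting law satisfies both sets of constraints. By Theorem 1 it is attainable.

Next form a network from the tree of histories. The source feeds the root, and the edge into $h$ has capacity $c^\circ(h)$. Each trajectory is joined, with infinite capacity, to a vertex labelled by its value of $(w_0,\bar m_K)$. That vertex is joined to the sink with capacity $q(w_0,\bar m_K)$. Attainable distributions are exactly the flows of value one. Placing cost $\pm y(z)$ on the edge leaving $z$ gives the minimum cost flow problems.

It remains to prove (8). For attainable $\mu$ and any $E$, Lemma 1(i) gives

$$\mu(B)\le\mu(E^c)+\mu(B\cap E)\le1-q(E)+F^\circ_{B\cap E}(\varnothing).$$

For the reverse inequality, delete the trajectories outside $B$ and take a minimum cut. Let $E$ be the set of labels whose edge to the sink is not cut. The cut contains no infinite edge, so its tree edges meet the path to every member of $B\cap E$. By Lemma 1(ii), its capacity is at least $1-q(E)+F^\circ_{B\cap E}(\varnothing)$. Some flow $\nu$ supported on $B$ therefore has value at least the right side of (8).

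Restore the deleted trajectories, and choose a flow $\mu\ge\nu$ of the largest value. We show that this value is one. If not, then $\mu(w_0,\bar m_K)<q(w_0,\bar m_K)$ for some label, and hence $\mu(w_0)<p(w_0)=c^\circ(w_0)$. If $h$ ends in $w_{i-1}$ and $\mu(h)<c^\circ(h)$, then

$$\sum_w\mu(h,m_i,w)\le\mu(h)<c^\circ(h)=\sum_wc^\circ(h,m_i,w),$$

so some extension $(h,m_i,w_i)$ also has spare capacity. Continuing along the chosen $\bar m_K$, we obtain a path from source to sink with spare capacity on every edge. This contradicts the choice of $\mu$. Hence $\mu$ is attainable, and $\mu(B)\ge\nu(B)$ proves (8). $\square$

**Proof of Theorem 6.** Define

$$\sigma_M(\rho)=H_\rho(S'\mid S)+\mathbb E_\rho\log\alpha(M\mid S),\qquad
\sigma_W(\rho)=H_\rho(S'\mid S)+\mathbb E_\rho\log\beta(W\mid S,M).$$

By the chain rule, (10) is equivalent to $\sigma_M,\sigma_W\ge0$. Conditional entropy is continuous and concave in the joint law, so $\Gamma$ is compact and convex. Let $\rho^0$ be the law of two consecutive states of the stationary chain with kernel $\alpha\beta$. It is positive, both its divergences vanish, and both entropies in (10) are positive. So $\rho^0\in\Gamma$, with $\sigma_M(\rho^0),\sigma_W(\rho^0)>0$.

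Write $\alpha_i=\alpha(m_i\mid s_{i-1})$ and $\beta_i=\beta(w_i\mid s_{i-1},m_i)$. By Theorem 2, $\mu$ is attainable if and only if $\mu(s_0)=p(s_0)$ and, for every $i$ and every history,

$$\mu(s_1,\dots,s_{i-1},m_i\mid s_0)\le\prod_{k\le i}\alpha_k,\qquad
\mu(s_1,\dots,s_i\mid s_0)\le\prod_{k\le i}\beta_k.\tag{12}$$

*Every limit of attainable means comes from $\Gamma$.* Let $\mu$ be attainable at horizon $K$. Let $\rho_K$ be the average over $i$ of the laws of $(S_{i-1},S_i)$ under $\mu$. The mean outcome is $\mathbb E_{\rho_K}\varphi(S')$.

By (12), $\mu(s_1,\dots,s_K\mid s_0)\le\prod_{k\le K}\alpha_k$. Taking logarithms and expectations,

$$-K\,\mathbb E_{\rho_K}\log\alpha(M\mid S)\le H_\mu(S_1,\dots,S_K\mid S_0)\le\sum_{i=1}^KH_\mu(S_i\mid S_{i-1})\le K\,H_{\rho_K}(S'\mid S).$$

The last step uses concavity. Thus $\sigma_M(\rho_K)\ge0$, and likewise $\sigma_W(\rho_K)\ge0$. The two marginals of $\rho_K$ differ by at most $1/K$ in each coordinate. Every limit point of such $\rho_K$ therefore lies in $\Gamma$. By compactness, $\limsup\theta_K^+$ is at most the stated maximum, and $\liminf\theta_K^-$ is at least the stated minimum.

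*Every mean from $\Gamma$ is approached.* Fix $\rho\in\Gamma$. By mixing in an arbitrarily small proportion of $\rho^0$, we may assume that $\rho$ is positive and that $\sigma_M(\rho),\sigma_W(\rho)>0$. We draw $S_0\sim p$ and construct $\mu$ one stage at a time, tracking the two slacks

$$e_i^M=\log\frac{\prod_{k\le i}\alpha_k}{\mu(s_1,\dots,s_i\mid s_0)},\qquad
e_i^W=\log\frac{\prod_{k\le i}\beta_k}{\mu(s_1,\dots,s_i\mid s_0)},\qquad e_0^M=e_0^W=0.$$

These are functions of the history. The stage $i$ constraints in (12) become

$$e_{i-1}^M+\log\alpha_i-\log\mu(m_i\mid s_0,\dots,s_{i-1})\ge0,\qquad e_i^W\ge0.\tag{13}$$

All entries of $\alpha$ and $\beta$ lie in $(0,1)$, so their negative logarithms lie in some interval $[\delta,\Delta]$ with $\delta>0$. We use two kinds of step.

- An *ordinary step* draws $S_i$ from $\alpha\beta$. It raises $e^M$ by $-\log\beta_i\ge\delta$ and $e^W$ by $-\log\alpha_i\ge\delta$. It satisfies (13) whenever both slacks were nonnegative.
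- A *$\rho$-step* draws $S_i$ from $\rho(\cdot\mid s_{i-1})$. It lowers each slack by at most $\Delta$. If both slacks were at least $\Delta$, it satisfies (13) and leaves them nonnegative.

Take $b$ ordinary steps. Then take $\rho$-steps for as long as both slacks are at least $\Delta$. If this ever fails, take ordinary steps from then on. The resulting law satisfies (12) at every horizon, so it is attainable.

After the first $b$ steps, both slacks are at least $b\delta$. Consider the process that takes $\rho$-steps forever from that point. Its slack increments are

$$\log\alpha_i-\log\rho(s_i\mid s_{i-1})\quad\text{and}\quad\log\beta_i-\log\rho(s_i\mid s_{i-1}).$$

By the ergodic theorem for finite irreducible Markov chains, their averages converge almost surely to $\sigma_M(\rho)>0$ and $\sigma_W(\rho)>0$. From each starting state, both sequences of partial sums thus have an almost surely finite infimum.

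Given $\varepsilon>0$, choose $b$ so that, from every starting state, all these partial sums (including the empty ones) are at least $\Delta-b\delta$ with probability at least $1-\varepsilon$. Our process then coincides with the uninterrupted one with probability at least $1-\varepsilon$. The time average of $\varphi$ along the uninterrupted process tends to $\mathbb E_\rho\varphi(S')$. Hence

$$\limsup_{K\to\infty}\Big|\mathbb E_\mu\Big[\frac1K\sum_{i=1}^K\varphi(S_i)\Big]-\mathbb E_\rho\varphi(S')\Big|\le2\varepsilon\max|\varphi|.$$

Letting $\varepsilon$ and the mixing proportion tend to zero proves both limits. $\square$

**Proof of Theorem 7.** Taking $U$ constant recovers $\mathcal M(p)$, so every distribution that was attainable remains so. It suffices to check that the constraints in Theorems 2 and 5 are still necessary, since the other conclusions follow from these two descriptions.

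Fix values $v$ of all observed variables, and let "past" denote the relevant prefix of $v$. For each value $u$ of $U$, the variables $U$, $W_k(u,\text{past})$, $A_k(\text{past})$ and $M_k(\text{past})$, over all $k$, are mutually independent. In particular, $A_k(\text{past})$ and $M_k(\text{past})$ have their observed conditional distributions.

Consider the event that $W_k(U,\text{past})=w_k$ for $k=0,\dots,i$, and that a chosen set of the $A_k(\text{past})$ and $M_k(\text{past})$ take their values in $v$. Its probability is the product of the observed conditionals of the chosen variables, multiplied by

$$\gamma_i=\sum_u\Pr(U=u)\prod_{k=0}^i\Pr\{W_k(u,\text{past})=w_k\}.$$

Choosing all treatments and mediators before $W_i$ gives the observed probability of $v$ up to $w_i$. Cancelling their factors shows that $\gamma_i=\prod_{k=0}^ip(w_k\mid\text{past})$. Every event of this form therefore has the same probability as under $\mathcal M(p)$.

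In the longitudinal model, the health state factors in each capacity $c(h)$, and in each finite $c^\circ(h)$, belong to an initial segment $W_0,\dots,W_i$. For nonempty $h$, each such capacity is thus the probability of an event of the above form, and this event occurs whenever $h$ does. Choosing all health states and mediators under $\bar a'_K$ shows that $q$ is also unchanged. All the constraints therefore remain necessary. $\square$
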